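# A DIMENSION-FREE CONVEXITY LEMMA FOR EMPIRICAL RISK MINIMIZATION

Claude

*Autonomous unpublished manuscript*

*Abstract.* We prove a one-sided maximal inequality for averages of i.i.d. nonnegative convex functions. It needs tail bounds only at fixed parameter values, in a ball of twice the radius of the index set. Its complexity term is the size of the smallest enclosing ellipsoid, and the ambient dimension does not appear. We deduce that a convex empirical risk minimizer, with any convex penalty, agrees to first order with its linearization. The assumptions are that the effective dimension $D$ is $o(n)$, and that the classical one-dimensional conditions for asymptotic normality hold, uniformly over directions, at sample size $n/D$.

**1. Introduction.** In her discussion [25] of Koltchinskii's work [14], van de Geer showed that convexity of the loss confines the analysis of empirical risk minimization to a small neighborhood of the target. Two requirements remain in her result. First, the losses must be uniformly bounded on this neighborhood (her Condition BB). For $d$ parameters and covariates of length $\sqrt d$, this amounts to $d^2\lesssim n$. Second, the supremum of the empirical process over the neighborhood must be bounded by other means (her Condition A).

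When $d$ is fixed, neither requirement is needed. By the convexity lemma, pointwise convergence of convex functions is uniform on compact sets, and the first-order asymptotic theory follows from this [4, 10, 12, 17]. We show that pointwise conditions also suffice when the dimension is large. Roughly speaking, a convex problem with effective dimension $D$ and $n$ observations is as regular as its one-dimensional submodels are with $n/D$ observations.

Section 2 contains the basic inequality. Let $B_\theta\ge0$ be the loss minus its tangent plane at the target. Suppose that $\|B_\theta\|_{L_p(P)}\le\sigma$ for each $\theta$ in the Euclidean ball of radius $2r$, where $p>1$ and $p\neq2$. Let $T$ lie in the ball of radius $r$, and in a centered ellipsoid whose squared semi-axes sum to at most $Dr^2$, with $D\ge1$. Then, with probability at least $1-e^{-D}$,

$$\sup_{\theta\in T}(P-P_n)B_\theta\le C_p\,\sigma\,(D/n)^{\min(1/2,\,1-1/p)}. \tag{1}$$

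This is the accuracy of a single average of $n/D$ observations. It is optimal for ellipsoids. The opposite deviation can be exponentially large in $d$, so (1) does not follow from any two-sided bound on the empirical process.

Section 3 gives an excess risk bound without Conditions A and BB. When the loss increments have more than two moments, it also bounds the optimism of an arbitrary estimator in terms of its covariance matrix.

Section 4 presents the first-order expansion. Without a penalty, it says that the M-estimator is asymptotically linear, up to $o_{\mathbf P}(\sqrt{d/n})$ in norm. This holds as soon as $d/n\to0$ and conditions of Lindeberg–Lyapunov type hold uniformly over lines. Section 5 applies the expansion to the cross-validation statistic of [25].

Growing dimension has been studied since Huber [13]; see [2, 6, 7, 11, 20, 21, 23]. As far as we know, the available results use a linear predictor structure, smoothness, envelopes, exponential moments, or an assumption on the supremum of the remainder. We use none of these. One-sided bounds under weak moment conditions are known for quadratic forms and losses of a real-valued prediction [16, 18]. For general Lipschitz convex losses, empirical risk minimization has no dimension-free guarantee [9, 22]. Its dependence on $d$ was determined in [5], where the tangent plane is also split off.

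Our proofs borrow chaining with truncation from [19, 24], Gaussian perturbation with a change of measure from [1, 18], and stabilization by a ridge term and by noise from [3, 8]. The new steps are Lemmas 2 and 4, in which convexity removes the perturbation again.

We turn to the notation. The observations $X_1,\dots,X_n$ are i.i.d. with law $P$ and empirical measure $P_n$. The loss $\gamma_\theta(x)$ is real-valued, convex in $\theta\in\mathbb R^d$ and integrable in $x$. The penalty $J:\mathbb R^d\to(-\infty,\infty]$ is proper, convex and lower semicontinuous, so that convex constraints are included. Let

$$\hat\theta\in\arg\min\{P_n\gamma_\theta+J(\theta)\},\qquad \bar\theta\in\arg\min\{P\gamma_\theta+J(\theta)\}.$$

We assume that $\bar\theta$ exists and take it as the origin. Let $g(x)$ be a measurable subgradient of $\theta\mapsto\gamma_\theta(x)$ at $0$, and put

$$B_\theta:=\gamma_\theta-\gamma_0-\langle g,\theta\rangle\ge0,\qquad v:=(P-P_n)g .$$

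The excess risk is $\mathcal E(\theta):=P(\gamma_\theta-\gamma_0)+J(\theta)-J(0)$. Its empirical version is

$$F(\theta)=\mathcal E(\theta)-\langle v,\theta\rangle-(P-P_n)B_\theta. \tag{2}$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L_p(P)$-norm, and $Z$ for a standard Gaussian vector. For a positive definite matrix $A$, let $|\theta|_A^2:=\theta^TA^{-1}\theta$. Given a norm $\tau$ on $\mathbb R^d$, we measure the size of a bounded set $T$ by

$$\ell^2(T):=\inf\{\mathbf E\,\tau^2(A^{1/2}Z):\ |\theta|_A\le1\ \text{ for all }\theta\in T\}.$$

For $\tau=|\cdot|$, this is the smallest trace of a centered ellipsoid containing $T$. Constants $C,c$ are universal, and $C_p,c_p$ depend only on $p$.

**2. The case of pointwise tail bounds.** In this section, $B_\theta(x)$ is any nonnegative function that is convex in $\theta$ and measurable in $x$. Fix $r>0$, let

$$S(b):=\sup_{\tau(\theta)\le2r}P(B_\theta>b),$$

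and assume that $\int_0^\infty S<\infty$. Define

$$\Psi(\alpha):=\int_0^\infty\min\{S(b),\sqrt{\alpha S(b)}\}\,db .$$

Let $\Psi^*(\alpha)$ be the same integral with the additional factor $1+\log_+(S(b)/\alpha)$.

THEOREM 1. *Let $T\subset\{\tau\le r\}$ and $D\ge\max\{1,\ell^2(T)/r^2\}$. Then with probability at least $1-e^{-D}$,*

$$\sup_{\theta\in T}(P-P_n)B_\theta\le C\,\Psi^*(D/n).$$

*If $\tau=|\cdot|$, then $\Psi^*$ may be replaced by $\Psi$.*

If $\|B_\theta\|_p\le\sigma$ on the ball of radius $2r$, then $S(b)\le\min\{1,(\sigma/b)^p\}$. Integration gives

$$\Psi^*(\alpha)\le C_p\sigma\alpha^{1-1/p}\quad(1<p<2),\qquad \Psi(\alpha)\le\frac{p}{p-2}\,\sigma\sqrt\alpha\quad(p>2), \tag{3}$$

and hence (1). For $p=2$ and $\alpha\le1$ we get $\Psi(\alpha)\le\sigma\sqrt\alpha\,(2+\frac12\log(1/\alpha))$. We do not know whether this logarithm is needed.

We prepare the proof. By scaling we may take $r=1$. Fix $A$ such that $|\theta|_A\le1$ on $T$ and $\mathbf E\tau^2(A^{1/2}Z)\le2D$. By the dual Sudakov inequality [15, Section 3.3], the ellipsoid $\{|\theta|_A\le1\}$ is covered by $\exp(CD/\epsilon^2)$ balls of $\tau$-radius $\epsilon$. So there are sets $T_k\subset T$ with at most $e^{2^k}$ points, and maps $\pi_k:T\to T_k$, such that

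$$\tau(\theta-\pi_k\theta)\le r_k:=\kappa\sqrt{D2^{-k}},\qquad k\ge0, \tag{4}$$

where $\kappa\ge2$ is universal. If $\tau=|\cdot|$, then $\mathbf E\sup_T\langle Z,\theta\rangle\le\sqrt{2D}$. Talagrand's majorizing measure theorem [24, Theorem 2.4.1] then provides sets with the stronger property

$$\sum_{k\ge0}2^{k/2}|\theta-\pi_k\theta|\le\kappa\sqrt D\qquad\forall\,\theta\in T. \tag{5}$$

Let $k_0$ be the first $k$ with $r_k\le1/6$. Then $r_{k_0}>1/9$ and $2^{k_0}\ge144D$. Put

$$\alpha:=\frac Dn,\qquad\alpha_k:=\frac{2^k}n,\qquad q_k:=\inf\{b\ge0:S(b)\le\alpha_k\},\qquad b_k:=18\,r_kq_k .$$

The function $S$ is nonincreasing and right-continuous, so $b<q_k$ if and only if $S(b)>\alpha_k$. Also, $r_k=\kappa\sqrt{\alpha/\alpha_k}$ and $b_{k+1}\le b_k/\sqrt2$.

LEMMA 1. *If $\tau(\theta),\tau(\theta')\le3/2$, then $|B_\theta-B_{\theta'}|\le2\tau(\theta-\theta')H$ for a function $H\ge0$ with $P(H>b)\le2S(b)$ for all $b\geq 0$.*

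PROOF. Let $s=\tau(\theta-\theta')>0$ and $z=\theta+(\theta-\theta')/(2s)$. Then $\tau(z)\le2$, and $\theta=(1-\lambda)\theta'+\lambda z$ with $\lambda=2s/(2s+1)$. Convexity and $B_{\theta'}\ge0$ give $B_\theta-B_{\theta'}\le2sB_z$. Interchanging $\theta$ and $\theta'$ gives a second point $z'$. Take $H=B_z\vee B_{z'}$. □

The next lemma takes the place of a bracketing condition. It says that $B_{\pi_k\theta}-b_k$ is a lower bracket for $B_\theta$ at all but $O(2^k)$ of the observations.

LEMMA 2. *Let $k\ge k_0$. With probability at least $1-2e^{-2^k}$,*

$$P_n(B_\theta<B_{\pi_k\theta}-b_k)\le26\,\alpha_k\qquad\forall\,\theta\in T .$$

PROOF. For $t\in T_k$ and $y\in\mathbb R^d$, let

$$I_t(y,x):=1\{\tau(y-t)\le3r_k,\ |B_y(x)-B_t(x)|>6r_kq_k\},\qquad N_t(y):=\sum_{i=1}^nI_t(y,X_i).$$

By Lemma 1, $PI_t(y,\cdot)\le2\alpha_k$. Hence $\mathbf Ee^{N_t(y)}\le e^{4\cdot2^k}$ for every $y$.

Let $\xi=2^{-k/2}A^{1/2}Z$ be independent of the data. By Markov's inequality and a union bound, with probability at least $1-2e^{-2^k}$,

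$$\log\mathbf E_\xi\,e^{N_t(j\xi)}\le6\cdot2^k\qquad\forall\,t\in T_k,\ j=1,2 .$$

For $\theta\in T$, the Kullback–Leibler divergence of the law of $\theta+j\xi$ from that of $j\xi$ is $2^k|\theta|_A^2/(2j^2)\le2^{k-1}$. The variational inequality $\int N\,d\mu\le KL(\mu,\nu)+\log\int e^N\,d\nu$ therefore gives, on the same event,

$$\mathbf E_\xi N_t(\theta+j\xi)\le\tfrac{13}2\,2^k\qquad\forall\,\theta\in T,\ t\in T_k,\ j=1,2. \tag{6}$$

Now take $t=\pi_k\theta$. Since $\theta+\xi$ is the midpoint of $\theta$ and $\theta+2\xi$,

$$B_\theta-B_t\ge2(B_{\theta+\xi}-B_t)-(B_{\theta+2\xi}-B_t).$$

Suppose that $B_\theta(x)<B_t(x)-b_k$ and $\tau(\xi)\le r_k$. Both perturbed points are then within $3r_k$ of $t$, and the last display forces

$$I_t(\theta+\xi,x)+I_t(\theta+2\xi,x)\ge1 .$$

We have $\mathbf P(\tau(\xi)\le r_k)\ge1-2/\kappa^2\ge1/2$. So the number of such observations is at most $2\mathbf E_\xi[N_t(\theta+\xi)+N_t(\theta+2\xi)]$. Now apply (6). □

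PROOF OF THEOREM 1. All sums below are over $k\ge k_0$. For $\theta\in T$ and $k\ge k_0$, put $f=B_\theta$ and $f_k=B_{\pi_k\theta}$. Set $f_{k_0-1}=0$ and $b_{k_0-1}=0$. Let $\Delta_k=f_k-f_{k-1}$, and let $h_k$ be $\Delta_k$ clipped to $[-b_k,b_k]$. Since $b_k=0$ once $\alpha_k\ge1$, the sum $h=\sum h_k$ has finitely many nonzero terms. We bound the three parts of

$$(P-P_n)f=P(f-h)+(P-P_n)h+P_n(h-f).$$

By Lemma 1, $|\Delta_k|\le\lambda_kH_k$ with $P(H_k>b)\le2S(b)$. Here $\lambda_{k_0}=1$, and $\lambda_k=2\tau(\pi_k\theta-\pi_{k-1}\theta)$ for $k>k_0$. In both cases $\lambda_k\le9r_k$, so $\lambda_kq_k\le b_k$. It follows that

$$P(|\Delta_k|>b_k)\le2\alpha_k,\qquad P|\Delta_k-h_k|\le18r_k\int_{q_k}^\infty S. \tag{7}$$

Moreover, $|h_k|\le\lambda_k(H_k\wedge q_k)+b_k1\{H_k>q_k\}$. By Minkowski's inequality,

$$\|h_k\|_2\le\lambda_k\int_0^{q_k}\sqrt{2S}+b_k\sqrt{2\alpha_k}. \tag{8}$$

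Lemma 1 also gives $Pf_k\to Pf$. Thus $P(f-h)\le\sum P|\Delta_k-h_k|$.

As $\theta$ varies, there are at most $e^{2\cdot2^k}$ functions $\Delta_k$. By the inequalities of Chernoff and Bernstein, with probability at least $1-2e^{-2^k}$ all of them satisfy

$$P_n(|\Delta_k|>b_k)\le7\alpha_k,\qquad(P-P_n)h_k\le C\big(\sqrt{\alpha_k}\,\|h_k\|_2+\alpha_kb_k\big). \tag{9}$$

We work on the event where (9) and the conclusion of Lemma 2 hold for all $k\ge k_0$. Its complement has probability at most $4\sum e^{-2^k}\le e^{-D}$.

Let $U_k=\{|\Delta_k|>b_k\}\cup\{f<f_k-b_k\}$, so that $P_n(U_k)\le33\alpha_k$. If $x$ lies in no $U_k$, then $h(x)=f_k(x)\le f(x)$ for large $k$. Otherwise, let $k$ be the first index with $x\in U_k$. Then

$$h(x)\le f_{k-1}(x)+\sum_{j\ge k}b_j\le f(x)+b_{k-1}+4b_k,$$

where for $k=k_0$ we use $f\ge0$. Hence $P_n(h-f)\le C\sum\alpha_kb_k$. Together with (7)–(9), this yields

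$$(P-P_n)f\le C\Big[\sum\alpha_kb_k+\sum r_k\int_{q_k}^\infty S+\sum\sqrt{\alpha_k}\,\lambda_k\int_0^{q_k}\sqrt S\Big].$$

We interchange sums and integrals, recalling that $\alpha_{k_0}\ge2\alpha$. The first two terms become geometric sums:

$$\sum\alpha_kb_k=18\kappa\sqrt\alpha\int_0^\infty\sum_{k:\,\alpha_k<S(b)}\sqrt{\alpha_k}\,db\le C\Psi(\alpha),$$

$$\sum r_k\int_{q_k}^\infty S=\int_0^\infty S(b)\sum_{k:\,\alpha_k\ge S(b)}r_k\,db\le C\Psi(\alpha).$$

In the third term, $\sqrt{\alpha_k}\lambda_k\le9\kappa\sqrt\alpha$. A value $b$ contributes only if $S(b)>\alpha$, and then for at most $\log_2(S(b)/\alpha)$ indices. So this term is at most $C\Psi^*(\alpha)$. Under (5) we have $\sum\sqrt{\alpha_k}\lambda_k\le C\sqrt\alpha$, and the term is at most $C\sqrt\alpha\int_0^{q_{k_0}}\sqrt S\le C\Psi(\alpha)$. □

We next show that the rate in (1) is optimal, that $\ell(T)$ is the right measure of size under second moments, and that the inequality has to be one-sided.

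LEMMA 3. *Let $\tau=|\cdot|$ and $p>1$.*

(i) *Let $T=\{|\theta|_A\le1\}$ lie in the unit ball, with $D=\operatorname{tr}A\in[1,n]$. There are nonnegative convex $B_\theta$ with $\sup_{|\theta|\le2}\|B_\theta\|_p\le1$ and*
$$\mathbf E\sup_T(P-P_n)B_\theta\ge c_p(D/n)^{\min(1/2,\,1-1/p)}.$$

(ii) *For every compact $T$, there is a centered $g$ with $Pgg^T\preceq I$ such that $\sup_T\langle v,\theta\rangle\ge\ell(T)/\sqrt n$ with probability at least $1/(2e)$.*

(iii) *There are nonnegative convex $B_\theta$ with $\sup_{|\theta|\le2}\|B_\theta\|_p\le2$ and $\sup_{|\theta|\le1}P_nB_\theta\ge e^{d/(32p)}/(2n)$.*

PROOF. (i) Let $X=(\varepsilon,z)$, where $\varepsilon$ is Bernoulli with mean $\rho\ge D/n$ and $z$ is an independent standard Gaussian vector. Take $B_\theta=\varepsilon(1+\langle z,\theta\rangle)_+$, so that $\|B_\theta\|_p\le C_p\rho^{1/p}$.

Let $N=\sum\varepsilon_i$ and $G=N^{-1/2}\sum\varepsilon_iz_i$, with $G=z_1$ if $N=0$. Then $G$ is standard Gaussian and independent of $N$. Choose $\theta=-AG/|A^{1/2}G|\in T$. Given $G$ and the $\varepsilon_i$, each $\langle z_i,\theta\rangle$ with $\varepsilon_i=1$ is normal, with variance at most $|\theta|^2$ and mean $-s$, where $s=|A^{1/2}G|/\sqrt N$.

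Put $\phi(a)=\mathbf E_Z(a+|\theta|Z_1)_+$. Then $PB_\theta=\rho\phi(1)$, and the conditional mean of $P_nB_\theta$ is at most

$$\frac Nn\phi(1-s)\le\frac Nn\Big(\phi(1)-\frac{s\wedge1}2\Big).$$

As $\theta$ is independent of $N$, we obtain

$$\mathbf E(P-P_n)B_\theta\ge\frac1{2n}\mathbf E\min\{N,\sqrt N|A^{1/2}G|\}\ge c\sqrt{\rho D/n}.$$

The last step is the Paley–Zygmund inequality for $N$ and for $|A^{1/2}G|^2$. Divide $B_\theta$ by $C_p\rho^{1/p}$, and take $\rho=1$ if $p\ge2$ and $\rho=D/n$ otherwise.

(ii) We may assume that $T$ spans $\mathbb R^d$. Choose a random vector $\vartheta\in T$ that maximizes $W=\operatorname{tr}M^{1/2}$, where $M=\mathbf E\vartheta\vartheta^T$. The matrix $M$ is nonsingular. Otherwise, mixing in a nondegenerate law with weight $\epsilon$ would gain order $\sqrt\epsilon$ and lose $O(\epsilon)$.

Differentiating in the direction of a point mass gives $\theta^TM^{-1/2}\theta\le W$ on $T$. Equality holds almost surely at $\vartheta$, because the mean there is $W$. The matrix $A=WM^{1/2}$ shows that $\ell(T)\le W$.

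Let $g=\pm\sqrt nM^{-1/2}\vartheta$, each sign having probability $1/(2n)$, and $g=0$ otherwise. With probability at least $1/(2e)$, exactly one observation is nonzero and it has the minus sign. Then $\langle v,\vartheta\rangle=W/\sqrt n$ for the corresponding $\vartheta$.

(iii) Let $X$ be uniform on the unit sphere and $B_\theta(x)=e^{d/(32p)}(\langle x,\theta\rangle-1/2)_+$. For $|\theta|\le2$, the standard bound for spherical caps gives $P(B_\theta>0)\le e^{-d/32}$. Now take $\theta=X_1$. □

**3. Excess risk and optimism.** We return to the loss $\gamma_\theta$. The localization argument of [25], combined with Theorem 1, reduces the excess risk to the behavior of the sample mean $v$. The margin behavior enters through the size of the set $\{\mathcal E\le\delta\}$, and need not be quadratic.

COROLLARY 1. *Let $\delta>0$, and let $T=\{\mathcal E\le\delta\}$, $r$ and $D$ be as in Theorem 1. Suppose that the bound in that theorem is at most $\delta/2$. Then with probability at least*

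$$1-e^{-D}-\mathbf P\Big(\sup_{\theta\in T}\langle v,\theta\rangle\ge\delta/2\Big),$$

*an empirical risk minimizer exists, and every such minimizer satisfies $\mathcal E(\hat\theta)\le\delta$.*

PROOF. By (2), on an event of this probability, $F>0$ wherever $\mathcal E=\delta$. Let $\delta<\mathcal E(\theta)<\infty$. A finite, lower semicontinuous convex function on a segment is continuous, so $\mathcal E(\lambda\theta)=\delta$ for some $\lambda\in(0,1)$. Then $F(\theta)\ge F(\lambda\theta)/\lambda>0=F(0)$. So the minimization may be restricted to the compact set $T$. □

The next result holds for any estimator, however it is computed.

THEOREM 2. *Suppose that $\|\gamma_\theta-\gamma_{\theta'}\|_p\le\sigma|\theta-\theta'|$ for all $\theta,\theta'\in\mathbb R^d$, where $p>2$. Then every estimator $\check\theta$ with finite covariance matrix $V$ satisfies*

$$\mathbf E(P-P_n)\gamma_{\check\theta}\le C_p\,\sigma\,\frac{\operatorname{tr}V^{1/2}}{\sqrt n}.$$

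PROOF. In this proof, take $\mathbf E\check\theta$ as the origin, define $g$, $B_\theta$ and $v$ there, and restrict to the range of $V$. From $\gamma_0-\gamma_{-\theta}\le\langle g,\theta\rangle\le\gamma_\theta-\gamma_0$ we see that $\langle g,\theta\rangle$ and $B_\theta$ have $L_p$-norm at most $2\sigma|\theta|$.

Let $W=\operatorname{tr}V^{1/2}$ and $A=WV^{1/2}$. Then $\operatorname{tr}A=W^2$ and $\mathbf E|\check\theta|_A^2=1$. Hence

$$\mathbf E\langle v,\check\theta\rangle\le(\mathbf E|A^{1/2}v|^2)^{1/2}\le2\sigma W/\sqrt n .$$

For $j\ge0$, inequality (1) applies to $\{|\theta|_A\le2^j\}$ with $r=2^jW$ and any $D\ge1$. So the supremum of $(P-P_n)B_\theta$ over this set equals $C_p\sigma2^jWR_j/\sqrt n$, where $R_j\ge0$ and $\mathbf P(R_j^2>t)\le e^{-t}$ for $t\ge1$.

Let $j^*$ be the first $j\ge0$ with $|\check\theta|_A\le2^j$. Then $\mathbf E4^{j^*}\le5$, and

$$\mathbf ER_{j^*}^2\le\mathbf Ej^*+1+\sum_{j\ge0}\mathbf E(R_j^2-j-1)_+\le C.$$

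By the Cauchy–Schwarz inequality, $\mathbf E\,2^{j^*}R_{j^*}\le C$. Finally, $\mathbf E(P-P_n)\gamma_0=0$. □

For $V\preceq I/n$ the bound is of order $d/n$, as in Akaike's criterion. As another application, suppose that $\|\gamma_\theta-\gamma_{\theta'}\|_p\le|A^{1/2}(\theta-\theta')|$ on $\mathbb R^d$, for a fixed $A$ and some $p>2$. Change variables to $A^{1/2}\theta$ and use $(\operatorname{tr}V^{1/2})^2\le\operatorname{tr}A\cdot\operatorname{tr}(A^{-1}V)$. We find that every empirical risk minimizer over the unit ball has

$$\mathbf E\,\mathcal E(\hat\theta)\le C_p\sqrt{\operatorname{tr}A/n}.$$

The failures of empirical risk minimization in [9, 22] are thus excluded when one matrix of bounded trace dominates the increments.

**4. Linearization.** We now let $n\to\infty$. The dimension, the law, the loss and the penalty may all depend on $n$. Assume that $\theta\mapsto P\gamma_\theta$ is differentiable at $\bar\theta=0$. Its gradient is then $Pg$, and optimality of $\bar\theta$ gives

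$$J_0(\theta):=J(\theta)-J(0)+\langle Pg,\theta\rangle\ge0 .$$

Coordinates are to be chosen so that the Hessian of the risk is the identity. Define

$$Q(\theta):=\tfrac12|\theta|^2+J_0(\theta),\qquad\tilde F(\theta):=Q(\theta)-\langle v,\theta\rangle .$$

The linearized estimator is

$$\tilde\theta:=\arg\min\tilde F=\arg\min\{\tfrac12|\theta+P_ng|^2+J(\theta)\}.$$

It is the penalized least squares estimator in a sequence model with noise $-P_ng$. Where $J$ is finite, $F(\theta)-\tilde F(\theta)=P_nB_\theta-\frac12|\theta|^2$.

Let $\delta=\delta_n\to0$ with $n\delta\ge1$. The number $n\delta$ plays the role of the effective dimension. Let $\tau=\tau_n$ be a norm with $\tau\ge|\cdot|$. The main case is $\tau=|\cdot|$; a larger norm weakens the first condition below and strengthens the second. Write $\bar g=g-Pg$.

CONDITION L. *There are constants $p>1$ and $\sigma$ such that $P\bar g\bar g^T\preceq\sigma^2I$ and, for all fixed $K,\epsilon>0$, uniformly over $\tau(\theta)\le K\sqrt\delta$,*

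(i) $PB_\theta=\frac12|\theta|^2+o(\delta)$,

(ii) $PB_\theta^{\,p}=o(\delta)$,

(iii) $P\langle\bar g,\theta\rangle^21\{|\langle\bar g,\theta\rangle|>\epsilon\}=o(\delta)$.

Each requirement concerns one value of $\theta$ at a time. For a sample of size $1/\delta$, (i) and (ii) give the law of large numbers for the remainder, and (iii) is Lindeberg's condition for the score. With $d$ fixed and $p=2$, these are the classical assumptions, as in [12]. By (i) and Hölder's inequality, we may assume that $p<2$.

Let $T(K):=\{Q\le K\delta\}$.

CONDITION E. *We have $\sup_{T(1)}\tau=O(\sqrt\delta)$ and*

$$\lim_{K\to\infty}\limsup_{n\to\infty}\frac{\ell(T(K))}{K\delta\sqrt n}=0 .$$

For $\tau=|\cdot|$ the first part is automatic, and the second holds with $\delta=d/n$ for every penalty. For a quadratic penalty with Hessian $\Lambda$, it holds whenever $n\delta\ge\operatorname{tr}(I+\Lambda)^{-1}$, however large $d$ is.

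THEOREM 3. *Assume Conditions L and E. With probability tending to one, $\hat\theta$ exists. For any choice of it,*

$$|\hat\theta-\tilde\theta|^2=o_{\mathbf P}(\delta),\qquad\min F=\min\tilde F+o_{\mathbf P}(\delta).$$

*Moreover, $Q(\hat\theta)$ and $\min F$ are $O_{\mathbf P}(\delta)$.*

Theorem 1 bounds $F-\tilde F$ from below, uniformly. In view of Lemma 3(iii), we cannot expect a uniform upper bound. We will construct one near-minimizer at which an upper bound holds, using the following lemma.

LEMMA 4. *Let $\phi\ge0$ be convex on $\mathbb R^d$, let $\zeta$ be a bounded symmetric random vector, and let $0<\eta\le1$. If $\langle a,w\rangle\le\eta^2\,\mathbf E|\langle a,\zeta\rangle|$ for all $a$, then for all $y$,*

$$\phi(y+w)\le(1+\eta)\,\mathbf E\phi(y+\eta\zeta).$$

PROOF. Let $a$ be a subgradient of $\phi$ at $y+w$, and let $u=\operatorname{sign}\langle a,\zeta\rangle$. Then $\mathbf Eu=0$ and $0\le1+\eta u\le1+\eta$. Therefore

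$$\begin{aligned}(1+\eta)\mathbf E\phi(y+\eta\zeta)&\ge\mathbf E(1+\eta u)\big[\phi(y+w)+\langle a,\eta\zeta-w\rangle\big]\\&=\phi(y+w)+\eta^2\mathbf E|\langle a,\zeta\rangle|-\langle a,w\rangle.\qquad\square\end{aligned}$$

PROOF OF THEOREM 3. Fix $K\ge1$. By convexity, $T(K)\subset KT(1)$. Condition E then provides a constant $M=M(K)$ and, for large $n$, a matrix $A$ such that

$$\tau(\theta)\le M\sqrt\delta\ \text{ and }\ |\theta|_A\le1\ \text{ on }T(K),\qquad\mathbf E\tau^2(A^{1/2}Z)\le M^2n\delta^2 .$$

*Step 1: a uniform lower bound.* Apply Theorem 1 and (3) with $r=M\sqrt\delta$ and $D=tn\delta$, for a fixed $t\ge1$. By L(ii), with probability at least $1-e^{-t}$,

$$\sup_{T(K)}(P-P_n)B_\theta\le o(\delta^{1/p})\,(t\delta)^{1-1/p}=o(\delta).$$

Since $t$ is arbitrary, L(i) gives $\sup_{T(K)}(\tilde F-F)=o_{\mathbf P}(\delta)$. This supremum lies between $0$ and $K\delta$, so

$$\mathbf E\sup_{T(K)}(\tilde F-F)=o(\delta). \tag{10}$$

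*Step 2: truncation of the score.* Independently of the data, let

$$\zeta:=\frac{A^{1/2}Z}{\sqrt{n\delta}}\,1\{\tau(A^{1/2}Z)\le4M\delta\sqrt n\}.$$

This vector is symmetric, and $\tau(\zeta)\le4M\sqrt\delta$. The indicator vanishes with probability at most $1/16$. As $\sqrt{2/\pi}-1/4>1/2$, the Cauchy–Schwarz inequality gives

$$|A^{1/2}a|\le2\sqrt{n\delta}\;\mathbf E_\zeta|\langle a,\zeta\rangle|\qquad\forall\,a. \tag{11}$$

Fix $0<\eta\le1$, and put

$$Y:=|A^{1/2}\bar g|/\sqrt{n\delta},\qquad g^\circ:=\bar g\,1\{Y\le\eta^3\},\qquad v^\circ:=(P-P_n)g^\circ .$$

By (11), Jensen's inequality and L(iii),

$$\begin{aligned}\mathbf E|A^{1/2}(v-v^\circ)|^2&\le\delta\,PY^21\{Y>\eta^3\}\le4\delta\,P(Y-\eta^3/2)_+^2\\&\le16\delta\,\mathbf E_\zeta P\langle\bar g,\zeta\rangle^21\{|\langle\bar g,\zeta\rangle|>\eta^3/4\}=o(\delta^2).\end{aligned} \tag{12}$$

*Step 3: an upper bound at one point.* Let $\theta^\circ$ minimize

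$$Q(\theta)+\eta\delta|\theta|_A^2-\langle v^\circ,\theta\rangle$$

over $T(K)$. Comparison with a minimizer of $\tilde F$ over $T(K)$ shows that

$$\tilde F(\theta^\circ)\le\min_{T(K)}\tilde F+\eta\delta+2|A^{1/2}(v-v^\circ)|. \tag{13}$$

Define $\theta_i$ in the same way, with $v^\circ+g^\circ(X_i)/n$ in place of $v^\circ$. It is independent of $X_i$. The objective is strongly convex in $|\cdot|_A$ with modulus $2\eta\delta$. Hence $w_i=\theta^\circ-\theta_i$ satisfies

$$|w_i|_A\le\frac{|A^{1/2}g^\circ(X_i)|}{2\eta\delta n}\le\frac{\eta^2}{2\sqrt{n\delta}}.$$

By (11), $\langle a,w_i\rangle\le\eta^2\mathbf E_\zeta|\langle a,\zeta\rangle|$ for all $a$. Taking $a=w_i$ gives $|w_i|\le4M\eta^2\sqrt\delta$. Lemma 4 gives

$$B_{\theta^\circ}(X_i)\le(1+\eta)\,\mathbf E_\zeta B_{\theta_i+\eta\zeta}(X_i).$$

The point $\theta_i+\eta\zeta$ is independent of $X_i$, and its $\tau$-norm is at most $5M\sqrt\delta$. It lies within Euclidean distance $8M\eta\sqrt\delta$ of $\theta^\circ$. So by L(i),

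$$\mathbf EP_nB_{\theta^\circ}\le\tfrac12\mathbf E|\theta^\circ|^2+CM^2\eta\delta+o(\delta).$$

In other words, $\mathbf E(F-\tilde F)(\theta^\circ)\le CM^2\eta\delta+o(\delta)$. By (10), the positive part of $(F-\tilde F)(\theta^\circ)$ obeys the same bound. Combine this with (12) and (13). Since $\eta$ is arbitrary,

$$\mathbf E\Big(\min_{T(K)}F-\min_{T(K)}\tilde F\Big)_+=o(\delta). \tag{14}$$

*Step 4: localization.* For any $A$ as in the definition of $\ell(T(K))$, we have $\sup_{T(K)}\langle v,\theta\rangle\le|A^{1/2}v|$ and $\operatorname{tr}A\le\mathbf E\tau^2(A^{1/2}Z)$. Therefore

$$\mathbf E\sup_{T(K)}\langle v,\theta\rangle\le\sigma\,\ell(T(K))/\sqrt n .$$

Let $\Omega_K$ be the event that this supremum and the one in (10) are both at most $K\delta/3$. By Condition E and (10), $\liminf_n\mathbf P(\Omega_K)\to1$ as $K\to\infty$.

On $\Omega_K$, both $F$ and $\tilde F$ are positive where $Q=K\delta$. As in Corollary 1, their minimizers exist and lie in $T(K)$. Also, $-K\delta\le\min F\le0$. By (10) and (14), on $\Omega_K$,

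$$\min\tilde F\le\tilde F(\hat\theta)\le\min F+o_{\mathbf P}(\delta)\le\min\tilde F+o_{\mathbf P}(\delta).$$

Strong convexity gives $\frac12|\hat\theta-\tilde\theta|^2\le\tilde F(\hat\theta)-\min\tilde F$. Letting $K\to\infty$ completes the proof. □

Condition E cannot be weakened when $\tau=|\cdot|$, $Pg=0$ and $J$ is the indicator of a closed convex set. In that case $T(K)\subset\sqrt K\,T(1)$, so the condition is equivalent to $\ell(T(1))=O(\delta\sqrt n)$.

Suppose this fails, and pass to a subsequence where the ratio diverges. Take $g$ from Lemma 3(ii) for $T(1)$, and let $\gamma_\theta=\frac12|\theta|^2+\epsilon_n\langle g,\theta\rangle$, where $\epsilon_n\to0$ slowly. Condition L holds. But with probability at least $1/(2e)$,

$$-\min F\ge\epsilon_n\,\ell(T(1))/\sqrt n-\delta,$$

so $\min F$ is not $O_{\mathbf P}(\delta)$.

We verify Condition L in two examples, with $\tau=|\cdot|$ and any $\delta\to0$. In both, $J$ is zero or a constraint that the true parameter satisfies. Theorem 3 then applies with $\delta=d/n$ as soon as $d/n\to0$.

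EXAMPLE 1. Consider a correctly specified conditional exponential family

$$p_\theta(y\mid w)\propto\exp\langle z(w,y),\theta\rangle,$$

with a finite label set of arbitrary size. Normalize the Fisher information to be $I$. Suppose that $Pe^{a|\langle g,u\rangle|}\le2$ for a fixed $a>0$ and all unit vectors $u$.

Then $B_\theta=\log(1+R)$, where $R\ge0$ is the conditional mean of $e^{-\langle g,\theta\rangle}-1+\langle g,\theta\rangle$ given $w$. As $|\theta|\to0$, we have $PR=\frac12|\theta|^2+O(|\theta|^3)$ and $PR^2=O(|\theta|^4)$. Since $0\le R-B_\theta\le R^2/2$, Condition L holds with $p=2$. The number of labels plays no role.

EXAMPLE 2. Consider linear quantile regression with covariate $z$. Suppose that the error $\varepsilon$ has conditional quantile zero, and a conditional density $\psi(\cdot\mid z)$ that is uniformly bounded and uniformly Lipschitz. Normalize so that $P\psi(0\mid z)zz^T=I$. Assume that $\sup_{|u|=1}P|\langle z,u\rangle|^q$ is bounded for some $q\in(2,3]$.

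With $t=\langle z,\theta\rangle$, we have $|\langle g,\theta\rangle|\le|t|$ and

$$B_\theta=\int_0^t(1\{\varepsilon\le s\}-1\{\varepsilon\le0\})\,ds .$$

Both $\mathbf E(B_\theta\mid z)-\frac12\psi(0\mid z)t^2$ and $\mathbf E(B_\theta^2\mid z)$ are $O(t^2\wedge|t|^3)$, and hence $O(|t|^q)$. So Condition L holds with $p=2$.

**5. Cross-validation.** Let $J=0$. Write $\hat f=\gamma_{\hat\theta}$ and $\hat{\mathcal E}=-\min F$, and use primes for a second, independent sample of size $n$. Van de Geer [25] proposed to base a penalty on

$$\hat\beta:=(P_n'-P_n)(\hat f-\hat f').$$

For bounded losses, she showed that $\hat\beta$ bounds the excess risks after adding a term that depends on the margin. Under Condition L, and for a model of growing dimension, it estimates them to first order with no added term.

COROLLARY 2. *Let $J=0$, $d\to\infty$ and $d/n\to0$. Assume Condition L with $\tau=|\cdot|$ and $\delta=d/n$, and put $\Sigma=Pgg^T$. Then each of $\mathcal E(\hat\theta)$, $\hat{\mathcal E}$ and $\hat\beta/4$ equals*

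$$\frac{\operatorname{tr}\Sigma}{2n}+o_{\mathbf P}\Big(\frac dn\Big).$$

PROOF. Here $\tilde\theta=v$. By Theorem 3 and L(i), both $\mathcal E(\hat\theta)$ and $\hat{\mathcal E}$ equal $\frac12|v|^2+o_{\mathbf P}(\delta)$.

Use (12) with $A=2\delta I$ and $\eta=1$. Then $\mathbf E|v-v^\circ|^2=o(\delta)$ and $|g^\circ|^2\le n/2$. Expanding the square gives

$$\operatorname{var}(|v^\circ|^2)\le n^{-3}P|g^\circ-Pg^\circ|^4+2\sigma^4d/n^2=O(d/n^2)=o(\delta^2).$$

Hence $|v|^2=\operatorname{tr}\Sigma/n+o_{\mathbf P}(\delta)$. Next,

$$\hat\beta=P_n'(\hat f-\gamma_0)+P_n(\hat f'-\gamma_0)+\hat{\mathcal E}+\hat{\mathcal E}',$$

$$P_n'(\hat f-\gamma_0)=\mathcal E(\hat\theta)-\langle v',\hat\theta\rangle+(P_n'-P)B_{\hat\theta}.$$

Condition on the first sample, on the event $|\hat\theta|\le K\sqrt\delta$. The second term has variance $O(\delta/n)=o(\delta^2)$. By the von Bahr–Esseen inequality, the third has $p$th absolute moment at most $Cn^{1-p}PB_{\hat\theta}^{\,p}=o(\delta^p)$. The same argument applies with the samples interchanged. □

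Corollary 2 concerns one sequence of models, and we do not claim uniformity over a family. Two further limitations deserve mention. With $\tau=|\cdot|$, Condition L is uniform over all directions, and for strongly localized bases such as histograms this can by itself require $d^2=o(n)$. Also, $\ell(T)$ is large for $l_1$-balls, so we do not obtain the usual sparse rates. By Lemma 3(ii), such rates need more than second moments of the score.
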